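# The Limits of Training Data Selection in Total-Degree Trigonometric Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the μ frequencies of a trigonometric polynomial network fill a box, M well-chosen sample points give the ideal generalization error σ²μ/M, even for M = μ. In this paper, we study the total-degree model, whose frequencies fill a simplex of order N in L variables, and prove lower bounds that hold for every choice of sample points. If L → ∞, N/L → ∞, and M/μ tends to a finite limit greater than 1, then the least error of projection learning is (1+o(1))σ²μ/(M−μ). Hence the general guarantee for subset selection is asymptotically exact for this model. For each fixed L ≥ 7, the least error at M = μ grows at least as a power of N. For each fixed L ≥ 2, every interpolation scheme on the torus has condition number and Lebesgue constant at least cN^{1/5}. The proofs compare the Gram determinants of the L+1 congruent enlargements of a simplex.

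## 1 Introduction

Active learning asks where a function should be sampled so that the learning result generalizes best. Sugiyama and Ogawa [12] showed that, for trigonometric polynomial spaces, the error is at least σ²μ/M, with equality exactly when the sampling operator satisfies A\*A = MI. They also gave designs attaining it for boxes of frequencies. Their lower bound holds for any frequency set, but it does not tell us the optimal error when equality is impossible.

Existing results on this question fall into two groups. The first gives designs for arbitrary spaces. The error σ²μ/(M−μ+1) can always be reached by greedy removal or volume sampling (de Hoog and Mattheij [7], Avron and Boutsidis [1], Dereziński and Warmuth [8]). Weighted designs with controlled condition number are given by Batson et al. [4], and exact weighted designs with O(μ²) points by Bartel et al. [3].

The second group constructs hard spaces. Nikolov et al. [10] showed that the factor M/(M−μ+1) cannot be improved when general A-optimal designs are rounded. Bartel [2] determined the worst-case order of the number of points needed for a given distortion of the norm. Kozma et al. [9] constructed a set with no Riesz basis of exponentials. None of these results determines the optimal error in a standard multivariate model.

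In this paper, we determine this error asymptotically for the total-degree model in high dimension. In fixed dimension, we prove power-law lower bounds near the critical sample size. The idea of testing one sample set against many translates of its spectrum is due to [9]. We combine it with Welch's trace inequality [13] and with determinant inequalities applied at every scale.

## 2 Formulation of the problem

In this section, we describe the model and the learning criterion.

### 2.1 The model

**Definition 1 (Total-degree trigonometric polynomial space)** Let

$$\Lambda_N=\{k\in\mathbb Z^L: k_i\ge0,\ k_1+\dots+k_L\le N\},\qquad \mu_N=|\Lambda_N|=\binom{N+L}{L}.$$

The space H is the complex span of the functions $e^{ik\cdot x}$, $k\in\Lambda_N$, on $[-\pi,\pi]^L$, with the inner product of normalized Lebesgue measure. We write μ = μ_N.

Thus H consists of the polynomials of total degree at most N, restricted to the unit torus.

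### 2.2 The learning criterion

For sample points $x_1,\dots,x_M$, let $Af=(f(x_p))_{p=1}^M$. We observe Af with additive zero-mean noise of covariance σ²I. If A is injective, projection learning applies the Moore-Penrose inverse of A, and its generalization error is

$$J_G=\sigma^2\operatorname{tr}(A^*A)^{-1}.$$

By the Gauss-Markov theorem, no linear unbiased learning operator does better. We put $J_G=\infty$ if A is not injective, and denote by $J^*$ the infimum of $J_G$ over all choices of M points.

It is useful to allow weights $w_p\ge0$ with $\sum_p w_p=1$. For every $k\in\mathbb Z^L$, define the unit vector

$$v_k=(\sqrt{w_p}\,e^{ik\cdot x_p})_{p=1}^M\in\mathbb C^M .$$

Let $G_n$ be the Gram matrix of $\{v_k\}_{k\in\Lambda_n}$, and let $G=G_N$. For equal weights,

$$J_G=\frac{\sigma^2}{M}\operatorname{tr}G^{-1}.\tag{1}$$

## 3 Active learning in the total-degree space

First, we recall the known upper bound, with its short proof.

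**Proposition 1** ([1], [7]) *For every M ≥ μ, we have $J^*\le\sigma^2\mu/(M-\mu+1)$.*

*Proof.* Start from a product grid of K ≥ M points with A\*A = KI. Suppose that t > μ points remain. Let $a_p^*$ be the rows of A and let B = A\*A. Removing the p-th point increases $\operatorname{tr}B^{-1}$ by $a_p^*B^{-2}a_p/(1-a_p^*B^{-1}a_p)$. The numerators sum to $\operatorname{tr}B^{-1}$ and the denominators sum to t−μ. Hence some removal multiplies the trace by at most (t−μ+1)/(t−μ). These factors telescope. ∎

This argument works for every frequency set. Our first theorem shows that, asymptotically, no method improves on it for the total-degree model.

**Theorem 1** *Let L → ∞, N/L → ∞, and M/μ → ρ ∈ (1,∞). Then*

$$J^*=(1+o(1))\,\frac{\sigma^2\mu}{M-\mu}.\tag{2}$$

Next, we fix the dimension. For 1/(L+1) < τ < 1/2, put

$$\beta(\tau)=(1-2\tau)\log(1-2\tau)-2(1-\tau)\log(1-\tau),$$

$$\kappa_L(\tau)=\frac{\tau}{\beta(\tau)}\log\frac{L}{(L+1)(1-\tau)},\qquad \kappa_L=\sup_\tau\kappa_L(\tau).$$

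The number $\kappa_L$ is nondecreasing in L, and

$$\kappa_2\ge\frac{\log(4/3)}{\log4}>\frac15,\qquad \kappa_7\ge\frac{\log(21/16)}{\log(27/16)}>\frac12,\qquad \kappa_L>1-\frac3{\sqrt L}.\tag{3}$$

The first two bounds follow from τ → 1/2 and τ = 1/3. The third is trivial for L ≤ 9. Otherwise, take $\tau=L^{-1/2}$ and use $\beta(\tau)\le\tau^2/(1-2\tau)$.

**Theorem 2** *Fix L ≥ 2 and $0<\kappa<\kappa_L$. There is c > 0, depending only on L and κ, with the following property. Let N ≥ 1 and μ ≤ M ≤ 2μ, and put*

$$\varepsilon=\frac{M-\mu}{\mu}+\frac1N .$$

*Then, for all sample points and all weights,*

$$\operatorname{tr}G^{-1}\ge c\,\mu\,\varepsilon^{1-2\kappa},\tag{4}$$

$$\lambda_{\min}(G)\le c^{-1}\varepsilon^{2\kappa}.\tag{5}$$

Eqs.(1), (3) and (4) give the following result.

**Corollary 1** *Let L ≥ 7, $1/2<\kappa<\kappa_L$, and μ ≤ M ≤ 2μ. Then $J^*\ge c\,\sigma^2\varepsilon^{-(2\kappa-1)}$ with c = c(L,κ) > 0. In particular, $J^*\ge c\,\sigma^2N^{2\kappa-1}$ when M = μ.*

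For M−μ ≥ μ/N, Proposition 1 gives $J^*\le2\sigma^2/\varepsilon$. By Eq.(3), the exponent in Corollary 1 can be taken within $6/\sqrt L$ of this upper exponent.

**Corollary 2** *Under the assumptions of Theorem 2, every linear operator $X:\mathbb C^M\to H$ with XA = I satisfies*

$$\|X\|_{\ell^\infty\to L^\infty}\ge c\,\varepsilon^{-\kappa}$$

*with c = c(L,κ) > 0. In particular, for every L ≥ 2 and every unisolvent set of μ points on the torus, the Lebesgue constant and the condition number of A are at least $c(L)N^{1/5}$.*

*Proof.* The little Grothendieck theorem (see Pisier [11]) states that, for a linear map X from complex $\ell^\infty_M$ to a Hilbert space, there are weights $w_p\ge0$ summing to 1 such that $\|Xy\|^2\le\frac4\pi\|X\|^2\sum_pw_p|y_p|^2$ for all y. Taking y = Af gives

$$\lambda_{\min}(G)\ge\frac{\pi}{4\|X\|^2_{\ell^\infty\to L^2}}$$

for these weights. Now apply Eq.(5). The bound on the condition number follows from Eq.(5) with equal weights, since $\lambda_{\max}(G)\ge1$. ∎

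Total-degree interpolation on the real square has Lebesgue constant O(log² N) at the Padua points (Bos et al. [5]). Corollary 2 shows that no such points exist on the torus. Mere unboundedness of the condition number is the discrete counterpart of the non-existence of exponential Riesz bases on a simplex, and we claim no priority for that qualitative statement.

The substitution $x\mapsto(x,(N+1)x,\dots,(N+1)^{L-1}x)$ transfers all the lower bounds to networks with one input variable. The frequencies are then the nonnegative integers with at most L digits in base N+1 and digit sum at most N. The same kind of substitution turns a box into consecutive integers, to which the designs of [12] apply. The two models are compared in Tab.1.

Table 1: Optimal performance over all sample points.

| Criterion | Box | Total degree |
|---|---|---|
| $J^*$ when M/μ → ρ > 1 | tends to σ²/ρ | tends to σ²/(ρ−1) if L, N/L → ∞ |
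| $J^*$ when M = μ | σ² | at least $c\sigma^2N^{2\kappa-1}$, unbounded for L ≥ 7 |
| Condition number when M = μ | 1 | at least $cN^{\kappa}$ for L ≥ 2 |

## 4 Mechanism of the loss of generalization

A simplex can be enlarged by moving any one of its r = L+1 facets. The r enlargements are translates of one another, so they have the same Gram matrix. If few dimensions of $\mathbb C^M$ remain unused, the directions which they add must overlap. This overlap forces the Gram determinant to decrease. We now make these steps precise.

For $a=(a_0,\dots,a_L)\in\mathbb Z^r$, let $|a|=\sum_i a_i$ and

$$S(a)=\{k\in\mathbb Z^L: k_1+\dots+k_L\le a_0,\ k_i\ge-a_i\ (1\le i\le L)\}.$$

This set is a translate of $\Lambda_{|a|}$. If $e_0,\dots,e_L$ is the standard basis of $\mathbb Z^r$ and h ≥ 1, then $S(a+he_i)\cap S(a+he_j)=S(a)$ for i ≠ j.

For 0 ≤ η ≤ 1/2, define the unit vectors

$$u_k=\sqrt{1-\eta}\,v_k\oplus\sqrt\eta\,\delta_k\in\mathbb C^M\oplus\ell^2(\mathbb Z^L),$$

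where $\{\delta_k\}$ is the standard basis. Their inner products depend only on differences of frequencies. They are linearly independent when η > 0. We use η = 0 only when G is nonsingular and all orders involved are at most N.

Let V(a) be the span of $\{u_k\}_{k\in S(a)}$, and let P(a) be the orthogonal projection onto V(a). Let Π be the orthogonal projection onto $\mathbb C^M$. For |a| = n, put

$$F(n)=\log\det\big((1-\eta)G_n+\eta I\big),$$

$$R(n)=\operatorname{tr}\Pi P(a)=\mu_n-\eta\operatorname{tr}\big((1-\eta)G_n+\eta I\big)^{-1}.\tag{6}$$

Since P(a) increases with a, both R(n) and $\mu_n-R(n)$ are nonnegative and nondecreasing. Also R(n) ≤ M.

Fix integers n ≥ 0 and h ≥ 1, take |a| = n, and put

$$d=\mu_{n+h}-\mu_n,\qquad d'=\mu_{n+2h}-2\mu_{n+h}+\mu_n,$$

$$D(n,h)=2F(n+h)-F(n)-F(n+2h).$$

Let $U_i=V(a+he_i)\ominus V(a)$, which has dimension d, and let $E_i$ be the orthogonal projection onto $U_i$. For i ≠ j, define

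$$\omega_{ij}=\operatorname{tr}E_iE_j,$$

$$Z_{ij}=F(n+2h)-\log\det\operatorname{Gram}\{u_k:k\in S(a+he_i)\cup S(a+he_j)\}.$$

By translation invariance, these numbers do not depend on the choice of a. Let ω and Z be their averages over i ≠ j.

The first lemma relates overlap to determinants.

**Lemma 1** *Let $\theta_1,\dots,\theta_d$ be the principal angles between $U_i$ and $U_j$, where i ≠ j. Then*

$$-\sum_{l=1}^d\log\sin^2\theta_l=D(n,h)+Z_{ij},\qquad Z_{ij}\le0.\tag{7}$$

*Consequently, F is concave and*

$$\omega\le-d\log(1-\omega/d)\le D(n,h)+Z\le D(n,h).\tag{8}$$

*Proof.* Orthogonalize the two groups of added vectors against V(a), and then orthonormalize each group separately. The resulting Gram matrix has determinant $\prod_l\sin^2\theta_l$. Hence the log Gram determinant of the union is

$$2F(n+h)-F(n)+\sum_l\log\sin^2\theta_l,$$

which gives the identity in Eq.(7).

The union is contained in $S(a+he_i+he_j)$. Adding a unit vector cannot increase a Gram determinant, so $Z_{ij}\le0$. Since $\omega_{ij}=\sum_l\cos^2\theta_l$, Jensen's inequality gives Eq.(8). Taking h = 1 gives concavity. ∎

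The second lemma shows that overlap is unavoidable.

**Lemma 2** *It holds that*

$$r\,[R(n+h)-R(n)]^2\le(d+L\omega)\,[M-R(n)],\tag{9}$$

$$r\,[d+d'-R(n+2h)+R(n+h)]^2\le(d+rd'+L\omega)\,[\mu_{n+2h}-R(n+2h)].\tag{10}$$

*Proof.* If T and Q are self-adjoint of finite rank and 0 ≤ Q ≤ I, the Cauchy-Schwarz inequality gives

$$(\operatorname{tr}TQ)^2\le\operatorname{tr}T^2\cdot\operatorname{tr}Q.$$

For Eq.(9), take $T=\sum_iE_i$ and Q = (I−P(a))Π(I−P(a)). Then

$$\operatorname{tr}TQ=r[R(n+h)-R(n)],\quad \operatorname{tr}T^2=r(d+L\omega),\quad\operatorname{tr}Q=M-R(n).$$

For Eq.(10), take |b| = n+2h, $E_i'=P(b)-P(b-he_i)$, $T=\sum_iE'_i$, and Q = P(b)(I−Π)P(b). Each $E_i'$ has rank d+d′. For i ≠ j, the choice $a=b-he_i-he_j$ shows that

$$\operatorname{tr}P(b-he_i)P(b-he_j)=\mu_n+\omega_{ij}.$$

Hence $\operatorname{tr}E_i'E_j'=d'+\omega_{ij}$ and $\operatorname{tr}T^2=r(d+rd'+L\omega)$. Finally,

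$$\operatorname{tr}TQ=r[d+d'-R(n+2h)+R(n+h)],\qquad\operatorname{tr}Q=\mu_{n+2h}-R(n+2h).\qquad∎$$

Eq.(9) is effective for orders below N, where few sample dimensions remain unused. Eq.(10) is effective for orders above N, where the $v_k$ satisfy few linear relations. Each side contributes κ to the exponent 2κ in Theorem 2.

## 5 Proofs of the theorems

### 5.1 Proof of Theorem 1

Proposition 1 gives the upper bound. By Eq.(1), it remains to show that $W=\mu^{-1}\operatorname{tr}G^{-1}$ satisfies

$$\liminf W\ge\rho/(\rho-1)$$

for every sequence of designs. Passing to a subsequence, we may assume that W is bounded. Take η = 0, so that $R(n)=\mu_n$ for n ≤ N.

Fix δ > 0 and let h = ⌊δN/L⌋. Since $\mu_{n-1}/\mu_n=n/(n+L)$, the assumptions give

$$\mu_{N-qh}/\mu\to e^{-q\delta}\tag{11}$$

for every fixed integer q ≥ 0. Define

$$g_q=\frac{F(N-(q+1)h)-F(N-qh)}{\mu_{N-qh}-\mu_{N-(q+1)h}}\ge0 .$$

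Fix q and use the notation of Section 4 with n = N−(q+2)h. Then

$$D(n,h)=(d+d')g_q-d\,g_{q+1}.\tag{12}$$

*Step 1: the facet slabs cover the simplex almost evenly.* Write $\Lambda_{n+2h}=S(b)$ and $B_i=S(b)\setminus S(b-he_i)$. Then $|B_i|=d+d'$ and $|B_i\cap B_j|=d'$ for i ≠ j.

Let z(k) be the number of slabs containing k, and let $\alpha=1-e^{-\delta}$. For uniformly distributed $k\in S(b)$, Eq.(11) gives

$$\mathbb E\,\frac zr\to\alpha,\qquad\mathbb E\,\frac{z(z-1)}{rL}\to\alpha^2.$$

Since L → ∞, both z/r and (z−1)/L tend to α in mean square.

Let $Y=G_{n+2h}^{-1}$. The number $1/Y_{kk}$ is the squared distance from $v_k$ to the span of the other vectors indexed by S(b). Hence $1\le Y_{kk}\le(G^{-1})_{kk}$, and

$$\sum_k\log^2Y_{kk}\le\sum_kY_{kk}=O(\mu).$$

By the Cauchy-Schwarz inequality,

$$\sum_k\Big(\Big|\frac{z(k)}r-\alpha\Big|+\Big|\frac{z(k)-1}L-\alpha\Big|\Big)\log Y_{kk}=o(\mu).\tag{13}$$

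*Step 2: estimating Z.* This step follows the proof of Shearer's inequality [6]. For B ⊂ S(b), let ψ(B) be the log determinant of the principal submatrix $Y_B$. Jacobi's identity for complementary minors gives

$$\psi(B_i)=(d+d')g_q,\qquad\psi(B_i\cap B_j)=-Z_{ij}.$$

Order $B_i$, and let $y_{ik}$, $k\in B_i$, be the logarithms of the successive pivots of $Y_{B_i}$. Their sum is $\psi(B_i)$.

Eliminating more indices can only decrease a pivot. Eliminating all the other indices of Y leaves $1/(G_{n+2h})_{kk}=1$. Therefore

$$0\le y_{ik}\le\log Y_{kk},\qquad\psi(B)\ge\sum_{k\in B}y_{ik}\quad\text{for }B\subset B_i .$$

In particular, $g_q$ is bounded. By Eq.(13) and α(d+d′) = d′+o(μ), we obtain

$$-Z\ge\frac1r\sum_i\sum_{k\in B_i}\frac{z(k)-1}{L}\,y_{ik}=d'g_q+o(\mu).\tag{14}$$

For q = 0, the same bounds and Jensen's inequality give

$$(d+d')g_0\le\sum_k\frac{z(k)}r\log Y_{kk}\le\alpha\mu\log W+o(\mu).$$

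Since d+d′ = αμ+o(μ) in this case,

$$g_0\le\log W+o(1).\tag{15}$$

*Step 3: summation.* Eq.(9) gives $\omega\ge d^2/(M-\mu_n)-d/L$. On the other hand, Eqs.(8), (12) and (14) give $\omega\le d(g_q-g_{q+1})+o(\mu)$. Hence

$$g_q-g_{q+1}\ge\frac{e^{-(q+1)\delta}-e^{-(q+2)\delta}}{\rho-e^{-(q+2)\delta}}-o(1).$$

Sum this over a fixed number of initial values of q, and use $g_q\ge0$ and Eq.(15). Letting the number of terms grow afterwards gives

$$\liminf\log W\ge\sum_{q\ge1}\frac{e^{-q\delta}-e^{-(q+1)\delta}}{\rho-e^{-(q+1)\delta}}.$$

As δ → 0, the right-hand side tends to $\int_0^1dx/(\rho-x)=\log(\rho/(\rho-1))$. ∎

### 5.2 Summation over scales in fixed dimension

Let $\ell=\mu_N-\mu_{N-1}=L\mu/(N+L)$ and Δ = M−R(N).

**Lemma 3** *Fix L ≥ 2 and 1/(L+1) < τ < 1/2. There are $\zeta_0,C>0$, depending only on L and τ, with the following property. Let $0<\zeta\le\zeta_0$, 0 < η ≤ 1/2 and M ≥ μ. Let $h_0$ be an integer with $1\le h_0\le\zeta^2N$ and $\Delta\le h_0\ell$. Then*

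$$\frac{D(N-h_0,h_0)}{h_0\ell}+2(\kappa_L(\tau)-C\zeta)\log\frac{\zeta^2N}{h_0}\le(1+C\zeta)\log\frac1\eta .\tag{16}$$

*Proof.* All implied constants depend only on L and τ. We take $\zeta_0\le1-2\tau$ and sufficiently small. Put $s_0=h_0/\zeta$ and $s_1=\zeta N$.

For |n−N| ≤ ζN+1, we have $\mu_n-\mu_{n-1}=(1+O(\zeta))\ell$. The squared distance from $u_k$ to the span of any other such vectors lies in [η,1]. Hence, in this range,

$$-(1+O(\zeta))\,\ell\log(1/\eta)\le F(n)-F(n-1)\le0.\tag{17}$$

*Step 1: one scale.* Let s be an integer in $[s_0-1,s_1]$, and let h = ⌊τs⌋. We consider n = N−s and n = N+s−2h. In both cases,

$$d=(1+O(\zeta))\tau s\ell,\qquad d'=O(\zeta)d,\qquad\Delta=O(\zeta)d.$$

Note that M ≥ μ implies μ−R(N) ≤ Δ.

If n = N−s, the monotonicity of $\mu_n-R(n)$ gives

$$R(n+h)-R(n)\ge d-\Delta,\qquad M-R(n)\le\mu_N-\mu_n+\Delta.$$

If n = N+s−2h, the monotonicity of R and the bound R ≤ M give

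$$R(n+2h)-R(n+h)\le\Delta,\qquad\mu_{n+2h}-R(n+2h)\le\mu_{n+2h}-\mu_N+\Delta.$$

Apply Eq.(9) in the first case and Eq.(10) in the second. Both yield d+Lω ≥ (1−O(ζ))rτd, that is,

$$1-\frac\omega d\le\frac{r(1-\tau)}L+O(\zeta).$$

By Eq.(8),

$$D(n,h)\ge\big(\beta(\tau)\kappa_L(\tau)-O(\zeta)\big)s\ell.\tag{18}$$

Extend F linearly between integers, and define the concave functions $\varphi_\pm(s)=F(N\pm s)/\ell$. By Eq.(17), rounding their arguments costs O(log(1/η)). Thus Eq.(18) gives, for every real $s\in[s_0,s_1]$,

$$\begin{aligned}&2\varphi_\pm((1-\tau)s)-\varphi_\pm(s)-\varphi_\pm((1-2\tau)s)\\&\qquad\ge\big(\beta(\tau)\kappa_L(\tau)-O(\zeta)\big)s-O(\log(1/\eta)).\end{aligned}\tag{19}$$

*Step 2: all scales.* Let χ(u) = max{0, τ−|u−(1−τ)|}. Since (u log u)″ = 1/u, we have $\int\chi(u)\,du/u=\beta(\tau)$. Therefore

$$\Phi_\pm(s)=\frac1{\beta(\tau)}\int\chi(t/s)\,\varphi_\pm'(t)\,\frac{dt}t$$

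is an average of $\varphi_\pm'$ over [(1−2τ)s, s].

Differentiating under the integral shows that

$$-\beta(\tau)s^2\Phi_\pm'(s)=\int\chi'(t/s)\varphi'_\pm(t)\,dt,$$

which is the left-hand side of Eq.(19). Integrating and using $1/s_0\le\zeta$, we obtain

$$\Phi_\pm(s_0)-\Phi_\pm(s_1)\ge(\kappa_L(\tau)-O(\zeta))\log\frac{s_1}{s_0}-O(\zeta)\log\frac1\eta.\tag{20}$$

*Step 3: the endpoints.* Since $h_0\le(1-2\tau)s_0$, concavity gives $\Phi_\pm(s_0)\le(\varphi_\pm(h_0)-\varphi_\pm(0))/h_0$. Hence

$$\Phi_+(s_0)+\Phi_-(s_0)\le-\frac{D(N-h_0,h_0)}{h_0\ell}.$$

By Eq.(17), $\Phi_-(s_1)\ge0$ and $\Phi_+(s_1)\ge-(1+O(\zeta))\log(1/\eta)$. Adding the two inequalities in Eq.(20) now gives Eq.(16). ∎

### 5.3 Proof of Theorem 2

We may assume that G is nonsingular. Put $W=\mu^{-1}\operatorname{tr}G^{-1}$ and $\lambda=\lambda_{\min}(G)$. Since tr G = μ, we have 1 ≤ W ≤ 1/λ.

Choose τ with $\kappa_L(\tau)>\kappa$, and then choose ζ sufficiently small in terms of L, τ and κ. For ε ≥ ζ³/4, both claims follow from W ≥ 1 and λ ≤ 1. We therefore assume ε < ζ³/4.

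Let $h_0=\lceil2\varepsilon N/\zeta\rceil$. Since εN ≥ 1 and ℓ ≥ μ/N,

$$h_0\le3\varepsilon N/\zeta\le\zeta^2N,\qquad2\varepsilon\mu\le\zeta h_0\ell.$$

For every 0 < η ≤ ε/(2W), Eq.(6) gives

$$M-\mu\le\Delta\le M-\mu+2\eta W\mu\le2\varepsilon\mu\le\zeta h_0\ell.\tag{21}$$

Thus Lemma 3 applies to every such η.

*Proof of Eq.(4).* Take η = ε/(2W). Since D ≥ 0 and ζ is small, Eq.(16) gives

$$2\kappa\log\frac{\zeta^3}{3\varepsilon}\le\log\frac{2W}\varepsilon,$$

which is Eq.(4).

*Proof of Eq.(5).* Take η = ελ/2, $n=N-h_0$ and $h=h_0$. Fix i ≠ j and write $V_i=V(a+he_i)$ and $V_j=V(a+he_j)$. Both spaces correspond to translates of $\Lambda_N$. Hence every $y=\sum_k\gamma_ku_k$ in either space satisfies

$$\|(I-\Pi)y\|^2=\eta\sum_k|\gamma_k|^2\le\frac{\eta}{(1-\eta)\lambda}\|\Pi y\|^2\le\varepsilon\|\Pi y\|^2 .$$

The space $\Pi V_j$ has codimension M−μ in $\mathbb C^M$. Therefore the vectors $y\in U_i$ with $\Pi y\in\Pi V_j$ form a subspace of dimension at least d−(M−μ). For such y, choose $y'\in V_j$ with Πy′ = Πy. Since y is orthogonal to V(a),

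$$\operatorname{dist}(y,U_j)=\operatorname{dist}(y,V_j)\le\|y-y'\|\le2\sqrt\varepsilon\,\|y\|.$$

By the min-max principle, at least d−(M−μ) principal angles between $U_i$ and $U_j$ satisfy sin²θ ≤ 4ε. Since $d=(1+O(\zeta))h_0\ell$, Eqs.(7) and (21) give

$$\frac{D(N-h_0,h_0)}{h_0\ell}\ge(1-O(\zeta))\log\frac1{4\varepsilon}.$$

Insert this bound and η = ελ/2 into Eq.(16). We obtain

$$(1+O(\zeta))\log\frac1\lambda\ge(2\kappa_L(\tau)-O(\zeta))\log\frac1\varepsilon-C',$$

where C′ depends only on L, τ and ζ. Since ζ is sufficiently small, Eq.(5) follows. ∎

## 6 Conclusion

We showed that the shape of the frequency set limits what any choice of sample points can achieve. For the total-degree model with L → ∞, N/L → ∞ and M/μ → ρ ∈ (1,∞), the optimal generalization error is asymptotically σ²μ/(M−μ). This is the largest value possible for any frequency set.

Without oversampling, the condition number and the Lebesgue constant grow at least as a power of N for every fixed L ≥ 2. The same holds for the generalization error for every fixed L ≥ 7. Our argument does not decide whether this error can stay bounded for 2 ≤ L ≤ 6, and it does not determine the exact exponents in fixed dimension.
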